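# Variable Selection without Instruments in Logistic and Log-Linear Measurement Error Models under Covariate Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selection with mismeasured covariates usually relies on instruments, replicates or a known error covariance. We study logistic and log-linear models in which all $p$ covariates may be mismeasured and no such information is available. The errors are classical and mutually independent, with unknown distributions. The main condition is overlap: given the other covariates, each active covariate falls on either side of a fixed interval with probability bounded below. We prove that the active set is then identified, provided the covariates have a finite moment generating function. Suppose further that the covariates and errors are sub-Gaussian, that standard norm, moment and eigenvalue bounds hold, and that the nonzero coefficients have size at least $\mu$. Then $C\mu^{-2}\log p+\exp(C/\mu^2)$ observations suffice for exact selection, by a method whose cost is linear in $p$. Both terms are necessary, up to the values of the constants. Under an endpoint condition on the covariates, we also determine exactly which active coefficients are identified for all error distributions, and we give conditions for parametric rates and the oracle property.

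**Keywords:** measurement error; variable selection; instrumental variable; generalized linear model; identification; overlap; sample complexity; oracle property

## 1. Introduction

Regularization methods such as the Lasso (Tibshirani 1996) and SCAD (Fan and Li 2001) are used to find a few relevant predictors among many. If the predictors are observed exactly, selecting coefficients of size $\mu$ among $p$ candidates takes on the order of $\mu^{-2}\log p$ observations (Wainwright 2009).

Measurement error (ME) changes the problem. An irrelevant covariate can be selected because it is correlated with a badly measured relevant one, and a relevant covariate can be lost because its effect is cancelled in the same way. Such mistakes persist in large samples (Sørensen et al. 2015). Existing corrections assume that the error distribution or covariance is known or estimable from additional data (Ma and Li 2010; Loh and Wainwright 2012; Datta and Zou 2017), or that the errors are small (Rosenbaum and Tsybakov 2010). Tesso and Nguefack-Tsague (2026) give a recent review.

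Xue and Wang (2024), building on Wang and Hsiao (2011), used instrumental variables (IV) instead and obtained the oracle property in generalized linear models. They need at least one instrument per mismeasured covariate and a parametric first stage. They raised the question of how ME affects selection, and they left open the case of many mismeasured covariates. In that case, finding enough instruments is itself a major obstacle.

Identification without additional data has been studied mainly for linear models (Reiersøl 1950; Lewbel 1997; Ben-Moshe 2021) and for models with an additive disturbance (Schennach and Hu 2013; Ben-Moshe et al. 2017), in fixed dimension. Two papers are particularly close to this one. Ben-Moshe (2021) characterized identification in linear regression with errors in all variables, using derivatives of log characteristic functions. Miles et al. (2018) constructed overidentification tests for a treatment effect with mismeasured confounders, which need no external data and are valid under a rank condition. To our knowledge, no earlier result gives consistent selection in a high-dimensional generalized linear model in which every covariate has an error of unknown, nonvanishing size and nothing else is observed.

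This paper gives such a result for the logistic and log-linear models with mutually independent classical errors. A covariate that is correctly left out of the model is a valid instrument for those kept in it. We show that, under overlap, a covariate that is wrongly left out always violates an observable restriction that valid instruments satisfy. No rank condition or first-stage model is needed, and the conclusion holds even when the coefficients are not identified.

For sub-Gaussian data satisfying the regularity conditions in Appendix A, we then show that the smallest coefficient size permitting exact selection has order

$$\sqrt{\frac{\log p}{n}}+\frac{1}{\sqrt{\log n}}. \tag{1}$$

The first term is present without ME. The second is the worst-case cost of the errors, and it does not involve the dimension.

Section 2 presents the model and the identification results. Section 3 gives the selection method, the matching lower bound and the coefficient estimators. Section 4 treats the linear model, Section 5 contains examples and Section 6 concludes. Regularity conditions and proofs are in Appendix A.

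## 2. The Model and Identification

Let $X\in\mathbb R^p$ and suppose that

$$E(Y\mid X)=\frac{e^{\eta}}{1+\nu e^{\eta}},\qquad \eta=\alpha+\beta^TX, \tag{2}$$

where $\nu\in\{0,1\}$ is known. The case $\nu=1$, $0\le Y\le1$ is the logistic model. The case $\nu=0$, $Y\ge0$ is the log-linear model, which includes Poisson, negative binomial and gamma regression. We observe only $Y$ and

$$X^*=X+\delta, \tag{3}$$

where $\delta_1,\dots,\delta_p$ are mutually independent and independent of $(X,Y)$. Their distributions are unknown. Some errors may be zero, and we need not know which. Throughout, the true covariates satisfy $Ee^{t^TX}<\infty$ for all $t\in\mathbb R^p$.

Write $|\cdot|$ for the Euclidean norm, $e_j$ for the $j$th unit vector and $X_{-j}$ for $X$ without its $j$th entry. Let $J(b)=\{j:b_j\ne0\}$, and let $J=J(\beta)$ be the active set. We say that $X_j$ has *overlap* if, for some $a_j\in\mathbb R$ and $q>0$,

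$$P(X_j\ge a_j+q\mid X_{-j})\ge q,\qquad P(X_j\le a_j-q\mid X_{-j})\ge q\quad\text{a.s.} \tag{4}$$

For a binary covariate, this is the strict overlap condition of causal inference (D'Amour et al. 2021).

Put $w_0=1-\nu Y$ and $w_1=Y$. Model (2) is equivalent to $E(w_1\mid X)=e^\eta E(w_0\mid X)$. Define

$$L(t)=E(w_0e^{t^TX}),\qquad \Lambda=\log L,\qquad m_j=\partial\Lambda/\partial t_j .$$

Then $E(w_1e^{t^TX})=e^\alpha L(t+\beta)$. Moreover, $m_j(t)$ is the mean of $X_j$ under the tilted law $dP_t=w_0e^{t^TX}dP/L(t)$.

If the errors have finite moment generating functions, the data determine

$$M_{yj}(t)=\frac{E(w_yX_j^*e^{t^TX^*})}{E(w_ye^{t^TX^*})}\quad(y=0,1),\qquad D_j(b,t)=M_{0j}(t+b)-M_{1j}(t).$$

Let $g_j(x)$ be the derivative of $\log Ee^{x\delta_j}$. By independence,

$$D_j(b,t)=m_j(t+b)-m_j(t+\beta)+g_j(t_j+b_j)-g_j(t_j). \tag{5}$$

The error terms cancel when $b_j=0$. In particular, $D_j(\beta,t)=0$ for every inactive $j$ and every $t$. At $t=0$, this is an exponentially weighted IV equation of the kind used by Buzas (1997), Mullahy (1997) and Huang and Wang (2001), with $X_j^*$ as the instrument.

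Varying $t$ gives a converse. Suppose that $b_j=0\ne\beta_j$ and $D_j(b,\cdot)\equiv0$. Then $m_j$ is periodic with period $\beta-b$. But a large tilt in this direction moves the mean of $X_j$ to one side of $a_j$, and the opposite tilt moves it to the other side, which contradicts periodicity. The argument resembles identification at infinity (Chamberlain 1986), although only finitely many tilts are needed.

A *structure* consists of the coefficients and a joint law of $(Y,X,\delta)$ satisfying (2) and (3). Two structures are *equivalent* if they give the same law of $(Y,X^*)$. The next two theorems impose no moment conditions on the errors.

**Theorem 1.** *Suppose that $X_j$ has overlap, and let $\beta'$ be the coefficient vector of any equivalent structure.*

*(a) If $\beta_j\neq0$, then $\beta'_j\ne0$. Hence, if all active covariates have overlap, $J$ is the unique smallest active set compatible with the data, and $J$ is identified among the structures with this property.*

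*(b) If $X_j$ is free of error in both structures, then $\beta_j'=\beta_j$. This remains true if the errors in the other covariates are dependent on each other.*

By part (b), the coefficient of a correctly recorded treatment with overlap is identified even when all of its confounders are mismeasured. Example 3 shows that overlap cannot be dropped from either part.

To identify the size of the coefficient of a mismeasured covariate, we use the following *endpoint condition*. For some $\ell_j\in\mathbb R$ and some positive function $\pi$,

$$X_j\ge\ell_j\quad\text{and}\quad P(X_j\le\ell_j+x\mid X_{-j})\ge\pi(x)\quad\text{a.s., for every }x>0. \tag{6}$$

An upper endpoint serves equally well, after a change of sign. We call $X_j$ *isolated* if it is independent of $X_{-j}$ under $P_0$. For a binary response in the logistic model, $P_0$ is the law among the controls. In the log-linear model, it is the population law.

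**Theorem 2.** *Suppose that $X_j$ satisfies (6).*

*(a) If $X_j$ is not isolated, then $\beta'_j=\beta_j$ in every equivalent structure.*

*(b) If $X_j$ is isolated and $\beta_j\ne0$, then for a suitable distribution of $\delta_j$ there is an equivalent structure with $\beta_j'=\beta_j/2$, whose $j$th covariate also satisfies the endpoint condition.*

Thus, under (6), an active coefficient is identified for all error distributions if and only if its covariate is not isolated.

## 3. The Selection and Estimation Method

Let $(Y_i,X_i^*)$, $i=1,\dots,n$, be a random sample. Because the exponential weights can have heavy tails, we use the median-of-means device (see Lugosi and Mendelson 2019). Split the sample into blocks of equal size, discarding any remainder. On each block, compute the sample version of $D_j(b,t)$, setting it to zero if a denominator vanishes. Let $\hat D_j(b,t)$ be the median of these values.

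Suppose that $|\beta|\le K$ and that $|\beta_j|\ge\mu$ for $j\in J$. Let $s\le K^2/\mu^2$ be a positive integer bound on $|J|$. The choice $s=\lfloor K^2/\mu^2\rfloor$ is always valid. Given a mesh $h$, thresholds $\tau_1,\tau_2$ and an integer $k_0$, proceed as follows.

1. Set $\mathcal L_0=\{0\}$.
2. For $r=0,\dots,s-1$, let $\mathcal L_{r+1}$ consist of all vectors $b+xe_j$ of norm at most $K$ such that $b\in\mathcal L_r$, $j\notin J(b)$, $|\hat D_j(b,0)|\ge\tau_1$, and $x$ is a nonzero multiple of $h$. Put $\mathcal L=\bigcup_{r\le s}\mathcal L_r$.
3. Reject $b\in\mathcal L$ if $|\hat D_j(b,k(b-b'))|>\tau_2$ for some $b'\in\mathcal L$, some $j\in J(b')\setminus J(b)$ and some integer $|k|\le k_0$.
4. Let $\hat J$ be the support of a sparsest vector that is not rejected, or the empty set if all are rejected.

Step 2 is a branching form of forward selection, as in multipath matching pursuit (Kwon et al. 2014). Steps 3 and 4 look for the largest set of valid instruments, in the spirit of Andrews (1999). Steps 2 and 3 use different block sizes.

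Let $\mathcal C(K,q,\mu)$ be the class of structures satisfying Assumptions A1 and A2 in Appendix A. Assumption A1 requires sub-Gaussian covariates and errors, together with norm, moment and eigenvalue bounds. Assumption A2 requires overlap and $|\beta_j|\ge\mu$ for each active covariate.

**Theorem 3.** *There is a constant $C$ depending only on $(K,q)$, and there are tuning parameters depending only on $(K,q,\mu)$, with the following property. If $0<\zeta\le1/2$ and*

$$n\ge C\mu^{-2}\log p+e^{C/\mu^2}\log(1/\zeta), \tag{7}$$

*then for every structure in $\mathcal C(K,q,\mu)$ with $|J|\le s$, with probability at least $1-\zeta$, we have $\hat J=J$ and the method uses at most $(C/\mu)^{Cs}np$ operations.*

For fixed $\mu$, selection is therefore consistent whenever $\log p=o(n)$. No irrepresentable condition is imposed, and the errors may be larger than the covariates. The next result shows that neither term in (7) can be removed.

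**Theorem 4.** *There are absolute constants $K_0,q_0>0$ such that the following holds for $K\ge K_0$, $q\le q_0$, $\mu\le1/2$ and $p\ge3$. If*

$$n\le\max\Big\{\frac{\log p}{10\mu^2},\ \frac1{16}e^{1/(4\mu^2)}\Big\},$$

*then every selection rule errs with probability at least $1/4$ at some structure in $\mathcal C(K,q,\mu)$ with $|J|\le3$. This holds even if the errors are known to be normal or zero, and $Y$ given $X$ is known to be Bernoulli (for $\nu=1$) or Poisson (for $\nu=0$).*

Theorems 3 and 4 give the threshold (1), in the range where it is below a small constant.

The logarithmic term disappears when the number of active covariates is bounded, each satisfies (6), and none is close to being isolated. This is Assumption A3. By (5), the error terms cancel in $D_j(b,t)-D_j(b,t')$ whenever $t_j=t_j'$, even if $b_j\neq0$.

Let $\mathcal G_n$ be the set of vectors in $n^{-1}\mathbb Z^p$ with at most $3s$ nonzero entries and norm at most $R$. Following the Dantzig selector (Candès and Tao 2007), let $\hat\beta$ minimize $\|b\|_1$ over $b\in\mathcal G_n$ with $|J(b)|\le s$ and $|b|\le K$, subject to

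$$|\hat D_j(b,t)-\hat D_j(b,t')|\le\lambda\quad\text{for all $j$ and all }t,t'\in\mathcal G_n\text{ with }t_j=t_j'. \tag{8}$$

Set $\hat\beta=0$ if no vector is feasible. Unlike $\hat J$, this estimator is defined by an exhaustive search.

**Theorem 5.** *Under Assumptions A1 and A3, the radius $R$, the tolerance $\lambda$ and the block size can be chosen so that, if $n\ge C\log(np)$,*

$$P\Big\{\|\hat\beta-\beta\|_1\le C\sqrt{\log(np)/n}\Big\}\ge1-1/n,$$

*where $C$ depends only on $K,s,\kappa$ and $\pi$. On this event, thresholding $\hat\beta$ at the stated bound recovers $J$, provided all nonzero coefficients exceed twice that bound in absolute value.*

Finally, we refit the selected model. Let $B$ be a fixed, possibly empty set of further covariates, and put $A=J\cup B$ and $\hat A=\hat J\cup B$. Define

$$F_j(b,t)=D_j(b,t)-D_j(b,t_je_j),$$

and let $\tilde F_j$ be its version based on averages over the whole sample. Let $\tilde\beta$ minimize

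$$Q_n(b)=\sum_{j\in\hat A}\int_{[-1,1]^{\hat A}}\tilde F_j(b,t)^2\,dt$$

over $J(b)\subset\hat J$ and $|b|\le K+1$. The entries of $t$ outside $\hat A$ are zero.

To state the limit, let $\dot F_j(t)=\partial F_j(b,t)/\partial b_J$ at $b=\beta$, and let

$$\psi_j(t)=\psi_{0j}(t+\beta)-\psi_{1j}(t),\qquad \psi_{yj}(t)=\frac{w_ye^{t^TX^*}\{X_j^*-M_{yj}(t)\}}{E(w_ye^{t^TX^*})}.$$

**Theorem 6.** *Suppose that Assumptions A1 and A2 hold with fixed constants, that $\log p=o(n)$, and that $J\neq\emptyset$ and the law of $(Y,X_A,\delta_A)$ do not depend on $n$. Suppose also that every active covariate satisfies (6) and is not isolated within $X_A$. Then*

*(a) with probability tending to one, $\tilde\beta_{J^c}=0$ and $\tilde\beta$ equals the estimator computed with $J$ known;*

*(b) $\sqrt n(\tilde\beta_J-\beta_J)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1})$, where*

$$H=\sum_{j\in A}\int\dot F_j\dot F_j^T\,dt,\qquad \Omega=\operatorname{Var}\Big[\sum_{j\in A}\int\dot F_j(t)\{\psi_j(t)-\psi_j(t_je_j)\}\,dt\Big]$$

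*and the integrals are over $[-1,1]^A$.*

Uniqueness of the population minimizer and nonsingularity of $H$ are not assumed. Both are established in the proof.

## 4. Linear ME Model

Consider $Y=\alpha_0+\beta^TX+\epsilon$ together with (3), where $\epsilon$ is independent of $X$ and $Ee^\epsilon<\infty$. Then $e^Y$ satisfies (2) with $\nu=0$ and $\alpha=\alpha_0+\log Ee^\epsilon$. The same is true of every equivalent linear structure, because $Ee^Y<\infty$. This gives the following result, whose last assertion is verified in the proof of Theorem 4.

**Corollary 1.** *Theorems 1, 2(a), 3, 5 and 6 hold for the linear model when the procedures and assumptions are applied to the response $e^Y$. Theorem 4 holds with $\epsilon\sim N(0,1)$.*

Theorem 2(b) does not carry over, because the independence of $\epsilon$ supplies further restrictions (Reiersøl 1950).

## 5. Examples

**Example 1.** Conditions (4) and (6) both hold in each of the following cases.

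- $X_j$ is binary, with conditional probabilities bounded away from zero and one.
- $X_j\in[0,1]$ has a conditional density bounded away from zero.
- $X_j\ge0$, and the events $\{X_j=0\}$ and $\{X_j\ge1\}$ have conditional probabilities bounded away from zero.

Overlap also holds for any nondegenerate covariate that is independent of the others, including a normal one.

In the logistic model, two or more nondegenerate active covariates that are independent in the population are never isolated within $X_J$. Indeed, their density under $P_0$ relative to the product law is proportional to $1/(1+e^\eta)$. This does not factor, because

$$(1+uv)(1+u'v')-(1+uv')(1+u'v)=(u-u')(v-v').$$

**Example 2.** Naive selection can fail under these conditions. Let $X_1,X_2$ be uniform on $\{-1,1\}$ with correlation $r\in(0,1)$. Take $\nu=0$, $\beta=(1,0)^T$, $\delta_1\sim N(0,\sigma^2)$ with $\sigma>0$, and $\delta_2=0$. The population equations of naive Poisson regression are $D_1(b,0)=D_2(b,0)=0$.

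If $b_2=0$, the second equation reads $r(\tanh b_1-\tanh1)=0$, so $b=\beta$. But $D_1(\beta,0)=\sigma^2\ne0$. The naive limit therefore includes the inactive covariate.

**Example 3.** Overlap cannot be dropped. Let $0<\mu\le1/2$, $d=1+\mu^2/2$ and $\alpha=0$. Consider centered normal covariates with

$$\Sigma=\begin{pmatrix}2&0&\mu\\0&1&0\\ \mu&0&1\end{pmatrix},\ \ \beta=\begin{pmatrix}1\\2\\ \mu\end{pmatrix}\qquad\text{or}\qquad \Sigma'=\begin{pmatrix}d&0&\mu\\0&2/d&0\\ \mu&0&1\end{pmatrix},\ \ \beta'=\begin{pmatrix}2\\d\\0\end{pmatrix}.$$

In each case take $\delta_3=0$, and take centered normal errors $\delta_1,\delta_2$ such that $X_1^*$ and $X_2^*$ have variance 3. Both structures have the same $\operatorname{Cov}(X^*)$, and both give

$$\operatorname{Cov}(X^*,\eta)=(2+\mu^2,\,2,\,2\mu)^T,\qquad \operatorname{Var}(\eta)=6+3\mu^2.$$

Hence $(\eta,X^*)$ has the same normal law in both. The structures are equivalent for any common distribution of $Y$ given $\eta$. Yet the third covariate, which is free of error, is active in only one of them.

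## 6. Conclusions and Discussion

In logistic and log-linear models with independent classical errors, overlap can replace external instruments for variable selection, even when all covariates are mismeasured. Over the sub-Gaussian class studied here, the dimension has the same effect on the required sample size as it has without ME. The errors add a term that is exponential in $\mu^{-2}$.

The lower bound also shows where external information remains valuable. It is needed to detect small effects at moderate sample sizes in nearly normal designs. Our constants can be large, and we have not studied finite-sample performance or data-driven tuning.

Our assumptions and those of Xue and Wang (2024) are not nested. They allow general links and correlated errors, while we need no instruments and allow many mismeasured covariates. Whether overlap suffices for other links, such as the probit, remains open.

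## Appendix A

The following conditions are used in Section 3.

**Assumption A1.** For a constant $K\ge1$, we have $|\beta|\le K$, $|\alpha+\beta^TEX|\le K$ and $EY^4\le K$, and the eigenvalues of $\operatorname{Cov}(X_J)$ are at least $1/K$. For all $t\in\mathbb R^p$, $x\in\mathbb R$ and $j\le p$,

$$Ee^{t^T(X-EX)}\le e^{K|t|^2},\qquad Ee^{x\delta_j}\le e^{Kx^2}.$$

**Assumption A2.** Every $j\in J$ satisfies (4) with the same $q$, and $|\beta_j|\ge\mu$, where $0<\mu\le1/2$.

**Assumption A3.** We have $|J|\le s$, and every $j\in J$ satisfies (6) with the same function $\pi$. For a constant $\kappa>0$ and every $j\in J$, there are vectors $u,u'$, each with norm at most one and at most $s$ nonzero entries, such that $u_j=u_j'$ and $|m_j(u)-m_j(u')|\ge\kappa$.

Below, $C$ denotes a constant that may change from line to line and never depends on $n$, $p$ or $\mu$. We write $v(X)=E(w_0\mid X)=1/(1+\nu e^\eta)$.

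**Lemma A1.** *Let $\beta'$ belong to an equivalent structure. Then $m_j(t+\beta')-m_j(t+\beta)$ depends on $t$ only through $t_j$. It vanishes identically if $\beta_j'=0$, or if $X_j$ is free of error in both structures. In the last case the other errors may be dependent.*

**Proof.** Primes refer to the second structure. The function $L$ is entire on $\mathbb C^p$. Since $Ew_0$ and $Ew_1$ are finite, $L'(z)=E(w_0e^{z^TX'})$ is finite whenever $\operatorname{Re}z$ lies on the segment from $0$ to $\beta'$.

For $\omega$ near zero, let $\rho(\omega)=Ee^{i\omega^T\delta}/Ee^{i\omega^T\delta'}$. Both structures give the same values of $E(w_ye^{i\omega^TX^*})$, so

$$L'(i\omega)=\rho(\omega)L(i\omega),\qquad e^{\alpha'}L'(\beta'+i\omega)=e^\alpha\rho(\omega)L(\beta+i\omega).$$

For small real $x$, define $T_jf(z)=f(z+ixe_j)/f(z)$. All denominators below are nonzero when $x$ and $\omega$ are small. With $r=\rho(\omega+xe_j)/\rho(\omega)$,

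$$T_jL'(i\omega)=r\,T_jL(i\omega),\qquad T_jL'(\beta'+i\omega)=r\,T_jL(\beta+i\omega). \tag{A1}$$

The factor $r$ depends only on $x$ and $\omega_j$, and it equals one in the error-free case. In either of the two special cases of the lemma, $r$ is therefore unchanged when a small real multiple of $\beta'$ is added to $\omega$.

Put $z=i\omega+w\beta'$ and consider

$$w\mapsto L'(z+ixe_j)L(z)-rL(z+ixe_j)L'(z).$$

This function is analytic on $0<\operatorname{Re}w<1$ and continuous on the closed strip. By the first identity in (A1), it vanishes on a segment of the imaginary axis. By Schwarz reflection, it vanishes on the whole strip. Taking $w=1$ and comparing with the second identity in (A1) gives

$$T_jL(\beta'+i\omega)=T_jL(\beta+i\omega).$$

Differentiate at $x=0$. The meromorphic functions $(\partial_jL/L)(\beta'+z)$ and $(\partial_jL/L)(\beta+z)$ agree for small imaginary $z$, and hence everywhere. Thus $m_j(t+\beta')=m_j(t+\beta)$ for all real $t$.

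In the general case, apply $T_kT_j$ with $k\ne j$ in place of $T_j$. Since $\rho$ is a product of functions of single coordinates, it cancels completely. After clearing denominators, the same continuation gives $T_kT_jL(\beta'+i\omega)=T_kT_jL(\beta+i\omega)$. Comparing the coefficients of $x^2$ and continuing analytically yields $\partial_km_j(t+\beta')=\partial_km_j(t+\beta)$ for all $k\ne j$. □

**Lemma A2.** *If $P(X_j\ge a\mid X_{-j})\ge q$ a.s. and $T=t_j-|\beta_j|>0$, then $m_j(t)\ge a-1/(qT)$, whatever the other entries of $t$. The mirror-image statement also holds. In particular, under (4), with $T_0\ge|\beta_j|+2/q^2$,*

$$m_j(t)\ge a_j+q/2\ \text{ if }t_j\ge T_0,\qquad m_j(t)\le a_j-q/2\ \text{ if }t_j\le-T_0. \tag{A2}$$

*Under (6), $m_j(t)\to\ell_j$ as $t_j\to-\infty$, uniformly in the other entries, at a speed depending only on $\pi$ and a bound for $|\beta_j|$.*

**Proof.** Under $P_t$, the conditional law of $X_j$ given $X_{-j}$ is the original conditional law reweighted by $f(x)=e^{t_jx}/(1+\nu e^{c+\beta_jx})$, where $c$ depends on $X_{-j}$. We have $(\log f)'\ge T$. Hence $f(x)\ge f(a)$ for $x\ge a$, and $f(x)\le f(a)e^{-T(a-x)}$ for $x<a$. It follows that

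$$E_t\{(a-X_j)_+\mid X_{-j}\}\le\frac{f(a)\sup_{y>0}ye^{-Ty}}{qf(a)}\le\frac1{qT}.$$

Taking expectations proves the first claim, and (A2) follows. Under (6), the mirror-image bound gives, for $t_j<-|\beta_j|$ and every $x>0$,

$$\ell_j\le m_j(t)\le\ell_j+x+\frac1{\pi(x)(|t_j|-|\beta_j|)}.\qquad\square$$

**Lemma A3.** *Suppose that (6) holds, that $\gamma_j\ne0$, and that $m_j(t+\gamma)-m_j(t)$ depends only on $t_j$. Then $X_j$ is isolated.*

**Proof.** If $t_j=t'_j$, then $m_j(t)-m_j(t')=m_j(t+k\gamma)-m_j(t'+k\gamma)$ for every integer $k$. By Lemma A2, the right side tends to zero as $k\gamma_j\to-\infty$. So $\partial_j\Lambda$ depends only on $t_j$. The moment generating function of $(X_j,X_{-j})$ under $P_0$ therefore factors. □

**Proof of Theorem 1.** Suppose that $\beta_j'=0$, or that $X_j$ is free of error in both structures. Put $\gamma=\beta-\beta'$. By Lemma A1, $m_j(k\gamma)=m_j(-k\gamma)$ for all integers $k$. If $\gamma_j\ne0$, this contradicts (A2) for large $k$. Hence $\beta_j=\beta_j'$, which proves (b) and the first claim of (a).

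If all active covariates have overlap, it follows that $J(\beta)\subset J(\beta')$. If the second structure satisfies the same assumptions, the reverse inclusion holds by symmetry. □

**Proof of Theorem 2.** Part (a) follows from Lemmas A1 and A3 with $\gamma=\beta'-\beta$.

For (b), write $L(t)=L_1(t_j)L_2(t_{-j})$. Let $\delta_j$ have the law of $X_j$ under $P_{\beta_je_j/2}$, so that its moment generating function is proportional to $L_1(t_j+\beta_j/2)$. Put $X'=X+\delta_je_j$. Then

$$\begin{aligned}E(w_0e^{t^TX'})&\propto L_1(t_j)\,L_1(t_j+\beta_j/2)\,L_2(t_{-j}),\\ E(w_1e^{t^TX'})&\propto L_1(t_j+\beta_j)\,L_1(t_j+\beta_j/2)\,L_2(t_{-j}+\beta_{-j}).\end{aligned}$$

The second expression is the first evaluated at $t+\beta'$, where $\beta'=\beta-\beta_je_j/2$. By uniqueness of Laplace transforms, $E(w_1\mid X')=e^{\alpha'+\beta'^TX'}E(w_0\mid X')$ for some $\alpha'$.

Thus $X'$, with errors $\delta-\delta_je_j$, defines an equivalent structure. Since $\delta_j$ is independent of $X$ and has lower endpoint $\ell_j$, the covariate $X_j'$ satisfies (6) with endpoint $2\ell_j$. Centering $\delta_j$ changes only this endpoint and $\alpha'$. □

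Translating $X$ changes neither $D_j$ nor $\hat D_j$. Whenever Assumption A1 is in force, we may therefore take $EX=0$.

**Lemma A4.** *Under Assumption A1, there are constants $C$ and $c_1\in(0,1]$, depending only on $K$, such that:*

*(a) $\|\nabla^2\Lambda(t)\|_{\rm op}\le C(1+|t|^2)$ for all $t$;*

*(b) $u^T\nabla^2\Lambda(t)u\ge c_1|u|^2$ if $|t|\le K$ and $J(u)\subset J$;*

*(c) if $|b|\le K$, $0<\xi\le1$ and the block size is $n_0\ge\xi^{-2}e^{C(1+|t|^2)}$, then*

$$P\{|\hat D_j(b,t)-D_j(b,t)|>\xi\}\le\exp(-\lfloor n/n_0\rfloor/8).$$

**Proof.** Since $v\le1$, we have $L(t)\le e^{K|t|^2}$. By Jensen's inequality, $\log L(t)\ge E\log v\ge-\log2-E|\eta|\ge-C$.

For (a), let $U=u^TX$ with $|u|=1$, and let $x=1+|t|$. Markov's inequality gives

$$P_t(\pm U>y)\le e^{-xy}L(t\pm xu)/L(t)\le Ce^{4Kx^2-xy}.$$

Integrating this bound over $y>4Kx$ shows that $E_tU^2\le Cx^2$. This proves (a), because $\nabla^2\Lambda(t)=\operatorname{Cov}_t(X)$.

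For (b), put $\bar U=E_tU$, which is bounded when $|t|\le K$. The Cauchy–Schwarz inequality gives

$$K^{-2}\le\{E(U-\bar U)^2\}^2\le\operatorname{Var}_t(U)\;E\{(U-\bar U)^2L(t)e^{-t^TX}(1+\nu e^\eta)\}.$$

The last expectation is at most $C$, by Hölder's inequality.

For (c), note that $D_j$ is a difference of two ratios of expectations. Both denominators are at least $1/C$, because $L\ge1/C$, $|\alpha|\le K$ and $Ee^{z^T\delta}\ge1$ for real $z$. By Hölder's inequality, the four random variables being averaged have second moments at most $e^{C(1+|t|^2)}$. After enlarging $C$, Chebyshev's inequality shows that each block estimate is within $\xi$ of $D_j$ with probability at least $3/4$. The median can fail only if at least half of the blocks fail, and Hoeffding's inequality gives the stated bound. □

**Proof of Theorem 3.** Put $T_0=K+2/q^2$ and choose

$$k_0=\lceil2T_0/\mu\rceil+1,\qquad \tau_1=c_1\mu/2,\qquad \tau_2=q/(4k_0),\qquad h=c_0\mu^4,$$

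where $c_0\le1$ is specified below. Let $\beta^\circ$ be $\beta$ with each entry rounded toward zero to a multiple of $h$. Then $J(\beta^\circ)=J$, $|\beta_j^\circ|\ge\mu/2$ for $j\in J$, and $|\beta^\circ-\beta|\le h\sqrt s\le c_0K\mu^3$.

Every tilt used in Step 3 has norm at most $2Kk_0\le C/\mu$. By Lemma A4(a), we can choose $c_0$, depending only on $(K,q)$, so that

$$|m_j(x)-m_j(x')|\le Cc_0\mu\le\min(\tau_1/2,\ \tau_2/4) \tag{A3}$$

whenever $|x|,|x'|\le2Kk_0+K$ and $|x-x'|\le c_0K\mu^3$.

*A deterministic list.* Construct $\bar{\mathcal L}$ as in Steps 1 and 2, but with the rule $|D_j(b,0)|\ge\tau_1/2$. For $|b|\le K$, (5) and Lemma A4(a) give

$$\sum_{j\notin J(b)}D_j(b,0)^2\le|\nabla\Lambda(b)-\nabla\Lambda(\beta)|^2\le C.$$

So at most $C/\mu^2$ indices satisfy the rule at each $b$, and each has at most $2K/h$ possible values of $x$. Hence $N=|\bar{\mathcal L}|\le(C/\mu^6)^s$. Since $s\le K^2/\mu^2$, we have $\log N\le C/\mu^3$.

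Let $\mathcal E$ be the event on which both of the following hold:

- $\hat D_j(b,0)$ in Step 2 is within $\tau_1/2$ of its target, for all $b\in\bar{\mathcal L}$ and $j\le p$.
- Every statistic of the form used in Step 3 is within $\tau_2/4$ of its target, for all $b,b'\in\bar{\mathcal L}$.

Take block sizes $n_1=\lceil C/\mu^2\rceil$ in Step 2 and $n_2=\lceil e^{C/\mu^2}\rceil$ in Step 3. By Lemma A4(c),

$$P(\mathcal E^c)\le Np\,e^{-\lfloor n/n_1\rfloor/8}+N^2s(2k_0+1)e^{-\lfloor n/n_2\rfloor/8}.$$

This is at most $\zeta$ under (7), if the constant there is large enough.

From now on we work on $\mathcal E$. Induction on $r$ gives $\mathcal L\subset\bar{\mathcal L}$. The method then evaluates at most $Np+N^2s(2k_0+1)$ statistics, each at cost $O(ns)$. This gives the operation count.

*The list contains $\beta^\circ$.* For $I\subsetneq J$, let $\beta_I$ denote $\beta$ with the entries outside $I$ set to zero, and define $\beta_I^\circ$ likewise. By Lemma A4(b),

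$$\sum_{j\in J\setminus I}\beta_j\{m_j(\beta)-m_j(\beta_I)\}\ge c_1\sum_{j\in J\setminus I}\beta_j^2.$$

So some $j\in J\setminus I$ has $|m_j(\beta)-m_j(\beta_I)|\ge c_1\mu=2\tau_1$. By (5) and (A3), $|D_j(\beta_I^\circ,0)|\ge3\tau_1/2$, and hence $|\hat D_j(\beta_I^\circ,0)|\ge\tau_1$. Thus $\beta^\circ_I\in\mathcal L_{|I|}$ implies $\beta^\circ_{I\cup\{j\}}\in\mathcal L_{|I|+1}$. Starting from $I=\emptyset$, we obtain $\beta^\circ\in\mathcal L$.

*The vector $\beta^\circ$ is not rejected.* For $j\notin J$ and every tilt $t$ in Step 3, (5) and (A3) give $|D_j(\beta^\circ,t)|\le\tau_2/4$. Therefore $|\hat D_j(\beta^\circ,t)|\le\tau_2/2$.

*Every $b\in\mathcal L$ that omits some $j\in J$ is rejected.* Take $b'=\beta^\circ$, and put $t^{(k)}=k(b-\beta^\circ)$ and $x^{(k)}=\beta^\circ+t^{(k)}$. The $j$th entry of $x^{(k)}$ is $(1-k)\beta_j^\circ$. At $k=\pm k_0$, these entries have opposite signs and absolute values at least $T_0$. By (A2),

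$$|m_j(x^{(k_0)})-m_j(x^{(-k_0)})|\ge q.$$

Hence $|m_j(x^{(k+1)})-m_j(x^{(k)})|\ge q/(2k_0)=2\tau_2$ for some $-k_0\le k<k_0$. Since $x^{(k+1)}=t^{(k)}+b$ and $b_j=0$, (5) and (A3) give $|D_j(b,t^{(k)})|\ge7\tau_2/4$. Thus $|\hat D_j(b,t^{(k)})|\ge3\tau_2/2$, and $b$ is rejected.

Every surviving support therefore contains $J$, and one of them equals $J$. Hence $\hat J=J$. □

**Proof of Theorem 4.** Take $\alpha=0$. Let $Y$ given $X$ be Bernoulli or Poisson with mean (2). For Corollary 1, let it be $N(\eta-1/2,1)$.

*The first bound.* Let $X\sim N(0,I_p)$, $\delta=0$ and $\beta=\mu e_j$, with $j$ uniform on $\{1,\dots,p\}$. These structures belong to the class when $K_0$ is large and $q_0$ is small. The Kullback–Leibler divergence of one observation from the law with $\beta=0$ is at most $\mu^2/8$ in the Bernoulli case. It equals $1-(1-\mu^2)e^{\mu^2/2}$ in the Poisson case and $\mu^2/2$ in the normal case. Each of these is at most $\mu^2$.

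By Fano's inequality, the average error probability is at least $1-(n\mu^2+\log2)/\log p$. This exceeds $1/4$ when $n\mu^2\le(\log p)/10$ and $p\ge3$.

*The second bound.* Take the two structures of Example 3, and append $p-3$ independent standard normal covariates that are inactive and free of error. In each structure, condition the law of $X$ on

$$G=\{|X_1|\le1/\mu,\ |X_3|\le1/\mu\},$$

leaving the errors and the law of $Y$ given $X$ unchanged. We have $P(G^c)\le4e^{-1/(4\mu^2)}$, and Chebyshev's inequality gives $P(G)\ge1/4$.

We check that both conditioned structures belong to the class. The new law of $X$ is symmetric, and its density is at most four times the original normal density. Hence

$$Ee^{t^TX}=E\cosh(t^TX)\le1+4(e^{t^T\Sigma t/2}-1)\le e^{2t^T\Sigma t},$$

where $\Sigma$ is the covariance before conditioning. The density of $(X_1,X_2,X_3)$ is bounded below on $[-1,1]^3$ by an absolute constant, which gives the eigenvalue bound. The remaining parts of Assumption A1 follow directly.

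Given the other covariates, each of $X_1$ and $X_3$ has a normal law with mean in $[-1,1]$ and variance in $[3/4,2]$, truncated to an interval containing $[-2,2]$. The covariate $X_2$ is independent of the others and is normal with variance in $[1,2]$. So (4) holds with $a_j=0$ and an absolute constant $q_0$. All nonzero coefficients are at least $\mu$.

Before conditioning, the two structures were equivalent. After conditioning, the laws of the two samples are therefore within total variation distance $8ne^{-1/(4\mu^2)}\le1/2$. Their active sets differ, so the two error probabilities of any rule sum to at least $1/2$. □

**Proof of Theorem 5.** By Lemma A2, there is a $T$, depending only on $K,\kappa$ and $\pi$, such that $\ell_j\le m_j(t)\le\ell_j+\kappa/2$ for $j\in J$ and $t_j\le-T$. Put $T_1=T+1+2K$ and $R=1+K+2sT_1$.

Constraint (8) involves at most $(np)^C$ statistics. Use a number of blocks equal to a large multiple of $\log(np)$. By Lemma A4(c), with probability at least $1-1/n$, all the statistics are within $\xi=C\sqrt{\log(np)/n}$ of their targets. Work on this event, and take $\lambda=3\xi$.

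By (5), if $t_j=t_j'$, then

$$D_j(b,t)-D_j(b,t')=\{m_j(t+b)-m_j(t'+b)\}-\{m_j(t+\beta)-m_j(t'+\beta)\}. \tag{A4}$$

Rounding $b,t,t'$ toward zero to the grid preserves the equality $t_j=t_j'$. By Lemma A4(a), it changes (A4) by at most $C/n\le\xi$. This has two consequences:

- The rounded version of $\beta$ is feasible, so $\|\hat\beta\|_1\le\|\beta\|_1$.
- At $b=\hat\beta$, (A4) is at most $2\lambda$ in absolute value for all real $t,t'$ with $t_j=t_j'$, norm at most $R$ and at most $3s$ nonzero entries.

Let $\gamma=\hat\beta-\beta$, and suppose that $\gamma\ne0$. The first consequence gives $\|\gamma\|_1\le2\|\gamma_J\|_1\le2s|\gamma_j|$ for some $j\in J$. Take $u,u'$ from Assumption A3 for this $j$, and set

$$f(k)=m_j(u+k\gamma)-m_j(u'+k\gamma).$$

Let $k_1$ be the integer with $k_1\gamma_j<0$ and $|k_1|=\lceil(T+1)/|\gamma_j|\rceil$. Then $|f(0)|\ge\kappa$, $|f(k_1)|\le\kappa/2$ and $|k_1\gamma_j|\le T_1$.

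The increment $f(k+1)-f(k)$ is (A4) evaluated at $b=\hat\beta$, $t=u+k\gamma-\beta$ and $t'=u'+k\gamma-\beta$. For $|k|\le|k_1|$, these tilts have at most $3s$ nonzero entries and norm at most $R$. Summing the increments gives $\kappa/2\le2\lambda|k_1|\le2\lambda T_1/|\gamma_j|$. Therefore $\|\gamma\|_1\le8sT_1\lambda/\kappa$. The statement about thresholding follows at once. □

**Proof of Theorem 6.** Theorem 3 gives $P(\hat J=J)\to1$, which proves (a). It remains to study the estimator with $J$ known. The subvector $X_A$ inherits model (2) and condition (6), so Lemma A3 applies to it.

Suppose that $J(b)\subset J$ and that $F_j(b,\cdot)$ vanishes on the cube for all $j\in A$. By analyticity, it vanishes on $\mathbb R^A$. By (5), $m_j(t+b)-m_j(t+\beta)$ then depends only on $t_j$. No active covariate is isolated, so Lemma A3 gives $b=\beta$. Since $F_j(\beta,\cdot)=0$, the population criterion has the unique minimizer $\beta$.

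Next, suppose that $\gamma_J^TH\gamma_J=0$ for some $\gamma$ with $J(\gamma)\subset J$. Then $\gamma_J^T\dot F_j$ vanishes on $\mathbb R^A$, which means that $\gamma^T\nabla m_j(t)$ depends only on $t_j$. Integrating along the segment from $t$ to $t+\gamma$ shows that $m_j(t+\gamma)-m_j(t)$ depends only on $t_j$. By Lemma A3, $\gamma=0$. Thus $H$ is positive definite.

The summands defining $\tilde F_j$ are smooth in $(b,t)$. On compact sets, they and their derivatives have square-integrable envelopes, and the population denominators are bounded away from zero. The sample averages and their derivatives therefore converge uniformly at rate $n^{-1/2}$ (van der Vaart 1998, Example 19.7). It follows that $\tilde\beta$ is consistent and that, uniformly in $t$,

$$\tilde F_j(\beta,t)=\mathbb P_n\{\psi_j(t)-\psi_j(t_je_j)\}+O_p(n^{-1}),$$

where $\mathbb P_n$ denotes the sample average. Since $\beta_J$ is an interior point, expanding the first-order condition gives

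$$\{H+o_p(1)\}\sqrt n(\tilde\beta_J-\beta_J)=-\sqrt n\,\mathbb P_n\sum_{j\in A}\int\dot F_j(t)\{\psi_j(t)-\psi_j(t_je_j)\}\,dt+o_p(1).$$

The central limit theorem proves (b). □
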